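\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{xspace}
\usepackage[T1]{fontenc}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\MDJR}{{\tt MDJR}\xspace}
\newcommand{\MDEJR}{{\tt MDEJR}\xspace}
\newcommand{\E}{\mathbb{E}}

\title{Optimizing the Degree of (Extended) Justified Representation with Extra Seats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The (E)JR degree of a committee, introduced by Tao, Zhang, and Zhou, is the smallest number of represented voters in a cohesive group. The problems of maximizing it, \MDJR and \MDEJR, admit no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$. We ask how many extra seats an efficient rule needs to compete with the best committee of size $k$. Cohesive groups remain defined by the quota $q=n/k$, which we take to be an integer.

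For \MDJR we determine the whole trade-off. Fix $0<c\le d\le1$ with $c<1$, and suppose that $k$ seats suffice for degree $dq$. Then degree $cq$ can be reached in polynomial time with at most $\beta^*k$ seats, where
\[
\beta^*=\frac1{1-c}\quad\text{if }d\le1-c(1-c),\qquad
\beta^*=\frac{1-c}{d-c}\left(1+\ln\frac{d-c}{(1-c)^2}\right)\quad\text{otherwise}.
\]
Every smaller constant factor is NP-hard to achieve. The same threshold holds for \MDEJR when $d\le1-c(1-c)/2$, and it holds up to an additive $1-\ln2$ otherwise. For both problems, with $\beta k$ seats and fixed $\beta\ge4$, the best additive error in polynomial time is exactly $\frac{4}{e\beta^2}q$ unless $\mathrm{P}=\mathrm{NP}$. Finally, if the EJR degree is measured by fractions instead of numbers, then the elementary factor $1/(1-c)$ is optimal even for $d=1$, assuming that balanced biclique with any constant gap has no polynomial-size circuits.
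\end{abstract}

\section{Introduction}
An instance of approval-based committee voting consists of voters $N=\{1,\dots,n\}$, a set $C$ of $m$ candidates, a ballot $A_i\subseteq C$ for each voter $i$, and a committee size $k\le m$. We write $q=n/k$ and assume that $q$ is an integer; Remark~\ref{rem:div} treats the other case. For $\ell\in[k]$, a group of voters is \emph{$\ell$-cohesive} if it has at least $\ell q$ members whose ballots share at least $\ell$ candidates. Extended justified representation (EJR) asks that each such group have a member who approves $\ell$ winners, and justified representation (JR) asks this for $\ell=1$ only~\cite{ABCEFW}. Since one satisfied member may be a small part of a group, Tao, Zhang, and Zhou~\cite{TZZ} proposed to count them.

\begin{definition}[(E)JR degree~\cite{TZZ}]
A set $W\subseteq C$ has \emph{EJR degree} at least $z$ if, for each $\ell\in[k]$, each $\ell$-cohesive group contains at least $z$ voters $i$ with $|A_i\cap W|\ge\ell$. It has \emph{JR degree} at least $z$ if this holds for $\ell=1$. The \emph{maximum (E)JR degree} of an instance is taken over sets of size $k$, and \MDJR (\MDEJR) is the problem of attaining it.
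\end{definition}

As in~\cite{TZZ}, we assume that a cohesive group exists, so all degrees are at most $q$. That paper gives approximation ratios $1/k$ for \MDJR and $1/(k+1)$ for \MDEJR, and shows that $(1/k)^{1-\epsilon}$ is NP-hard for both.

These results treat $k$ as a hard limit. In applications such as shortlists and group recommendations, one may accept a longer list in return for better representation. There is an elementary way to use a longer list. Compute an EJR committee for the size $\beta k$. Then fewer than $\ell q/\beta$ members of any original $\ell$-cohesive group have fewer than $\ell$ winners, so the degree is at least $(1-1/\beta)q$. Thus about $k/(1-c)$ seats give degree $cq$ on every instance. On an instance that has a good committee of size $k$, however, this many seats can be wasteful.

\begin{example}\label{eg:grid}
Let $q=2(k-1)$. Arrange $q(k-1)$ voters in a grid with $q$ rows and $k-1$ columns. Of the other $q$ voters, half form a group $H$ and half approve nobody. Each column has a candidate approved by that column. Each row has a candidate approved by that row and by $H$. The $k-1$ column candidates and one row candidate give degree $q$. A committee of row candidates needs $2k-2$ seats to exceed degree $q/2$.
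\end{example}

Here the columns are easy to recognize. We study how much an efficient rule can gain from the mere existence of a good committee when that committee is hard to find.

\subsection{Our New Notions}
We allow committees with more than $k$ members, while cohesive groups and the optimum are still defined by the original $k$.

\begin{definition}[Sufficient seat factor]
Let $0<c\le d\le1$ and $c<1$. A factor $\beta$ is \emph{$(d,c)$-sufficient} for \MDJR (\MDEJR) if there is a polynomial-time algorithm that, on each instance with maximum JR (EJR) degree at least $dq$, returns at most $\beta k$ candidates with JR (EJR) degree at least $cq$.
\end{definition}

Algorithms are deterministic, and constants that they have to know are rational. With unlimited time the factor $1$ would suffice, so all the extra seats are a cost of computation. Throughout, we put
\[
g=1-c,\qquad p=\frac{d-c}{1-c}=1-\frac{1-d}{g},
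\]
and we define $\beta^*(d,c)=F(p,g)$, where $F$ is the continuous function
\begin{equation}\label{eq:F}
F(p,g)=\min_{s\ge0}\left\{s+\frac{e^{-ps}}g\right\}
=\begin{cases}1/g&\text{if }p\le g,\\ \bigl(1+\ln(p/g)\bigr)/p&\text{if }p>g.\end{cases}
\end{equation}
To interpret $p$, suppose that we have left $gq$ members of a cohesive group unrepresented. An optimal committee represents at least a $p$ fraction of them.

\subsection{Our Technical Contributions}
\begin{itemize}
\item For \MDJR, the factor $\beta^*(d,c)$ is sufficient, and no smaller factor is unless $\mathrm P=\mathrm{NP}$ (Theorems~\ref{thm:JR} and~\ref{thm:hard}). Under this assumption, the elementary factor $1/(1-c)$ can be improved exactly when $d>1-c(1-c)$. In particular, a promise with $d\le3/4$ saves nothing for any target $c$. A promise with $d=1$ reduces the factor to $1+\ln\frac1{1-c}$.

\item For \MDEJR, the same lower bound holds. We match it when $d\le1-c(1-c)/2$, which includes all $d\le7/8$. In the remaining range we do not determine the exact factor, but our bounds differ by at most $1-\ln2<0.31$ (Theorem~\ref{thm:EJR}). The algorithm needs a promise on the \emph{JR} degree only, although at size $k$ the two maximum degrees can differ by an unbounded factor~\cite[Proposition~1]{TZZ}.

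\item Assuming $\mathrm P\ne\mathrm{NP}$, we find the optimal approximation ratio and the optimal additive error with $\beta k$ seats, for \MDJR when $\beta>1$ and for \MDEJR when $\beta\ge4$ (Theorem~\ref{thm:ratio}). For $\beta\ge4$, the error is $\frac4{e\beta^2}q$, compared with $q/\beta$ for the elementary method.

\item Tao et al.\ also suggest measuring the \emph{fraction} of represented voters in each group. For that version, no factor below $1/(1-c)$ suffices even when $d=1$, provided that balanced biclique with any constant gap has no polynomial-size circuits (Theorem~\ref{thm:fraction}). For $d=1$ and $c\to1$, the two versions then differ exponentially.
\end{itemize}

\subsection{Further Related Work}
Besides~\cite{TZZ}, the closest work is that of Elkind et al.~\cite{EFIMSS}, who minimize the size of a set satisfying JR for the quota $n/k$. Their target is degree one, for which they give a $(1+\ln(mn))$-approximation and logarithmic hardness. Algorithms for partition set cover~\cite{IV,CQZ} meet many partial covering constraints with a logarithmic increase in size. These results do not identify what a constant seat factor can achieve. Our analysis uses a special feature of elections: each violated constraint comes with a candidate who repairs it.

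Becker and Frank~\cite{BF} keep $k$ seats and minimize the quota at which JR or EJR can hold. They prove NP-hardness and give an integer program. Our linear program is its relaxation, with constraints only for candidates having at least $q$ supporters. Chingoma et al.~\cite{CGLM} study other objectives for covering cohesive groups. Representing all members of all cohesive groups is the individual representation axiom of Brill et al.~\cite{BIMP}, and Ai and Tao~\cite{AT} show that deciding whether it can be met is $\Theta_2^p$-complete. To our knowledge, the trade-off between seats and the maximum (E)JR degree has not been studied.

Our proofs build on several known techniques. The algorithm combines derandomized sampling, in the style of Young~\cite{Young}, with the greedy justified candidate rule of Brill and Peters~\cite{BP} and their charging argument. The covering part of our main reduction adapts Feige's partition systems~\cite{Feige}. Its tests are similar in spirit to the balanced hyperedges of Guruswami and Lee~\cite{GL}, and they are made cohesive by a shared group of voters as in~\cite{TZZ}. Sect.~\ref{sec:fraction} uses the advice construction of Ko~\cite{Ko} and Fortnow and Santhanam~\cite{FS}.

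\section{Approximability of \MDJR and \MDEJR with Extra Seats}
Let $N_a$ be the set of supporters of a candidate $a$, and call $a$ \emph{popular} if $|N_a|\ge q$. A voter is \emph{unrepresented} if she approves no winner. For $0<c\le1$,
\begin{equation}\label{eq:char}
\begin{gathered}
W\text{ has JR degree at least }cq\quad\text{if and only if}\\
\text{each popular candidate has at most }(1-c)q\text{ unrepresented supporters}.
\end{gathered}
\end{equation}
For one direction, each $1$-cohesive group lies in the support of a popular candidate. For the other, choose $q$ supporters of a popular candidate, taking unrepresented ones first. Both problems are trivial for $k=1$, so let $k\ge2$.

\subsection{Approximation Algorithms}
We use the following linear program in the variables $x$, $y$, and $D$:
\begin{equation}\label{eq:LP}
\begin{aligned}
\text{maximize }D\quad\text{subject to}\quad
&\sum_{a\in C}x_a=k,\qquad x\ge0,\qquad 0\le y\le1,\\
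&y_i\le\sum_{a\in A_i}x_a\quad\text{for each }i\in N,\\
&\sum_{i\in N_a}(1-y_i)\le q-D\quad\text{for each popular }a.
\end{aligned}
\end{equation}
By~\eqref{eq:char}, its value is at least the maximum JR degree. Algorithm~\ref{alg} selects candidates greedily, while the weight of each unrepresented voter grows at a rate determined by $y_i$. Ties are broken in a fixed order.

\begin{algorithm}[!htb]
\caption{Weighted Greedy with Repair}\label{alg}
\KwIn{An instance, a target degree $z\in[q]$, and a number of rounds $T\ge0$}
\KwOut{A set $W\subseteq C$}
\textbf{Step 1.} Compute an optimal solution of~\eqref{eq:LP}, and set $W=\emptyset$.

\textbf{Step 2 (EJR version only).} For $\ell=k,k-1,\dots,2$: while some $a\notin W$ has more than $\ell q-z$ supporters $i$ with $|A_i\cap W|<\ell$, add $a$ to $W$.

\textbf{Step 3.} For $r=1,\dots,T$: give each unrepresented voter $i$ the weight $(1-y_i/k)^{-r}$. Add a candidate whose unrepresented supporters have the largest total weight, if this weight is positive.

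\textbf{Step 4.} While some popular candidate has more than $q-z$ unrepresented supporters, add it to $W$.
\end{algorithm}

We run the algorithm for $T=0,1,\dots,n$ and keep the smallest output. This takes polynomial time. Larger values of $T$ give the same output as $T=n$, because each round represents a new voter until none with a nonempty ballot is left.

\begin{proposition}\label{prop:alg}
Let $0<c\le d\le1$ with $c<1$, let $z=\lceil cq\rceil$, and let $\tau=2/(2-c)$. Suppose that the maximum JR degree is at least $dq$. For every $s\ge0$:
\begin{enumerate}
\item the JR version achieves JR degree at least $cq$ with at most $(s+e^{-ps}/g)k$ seats;
\item the EJR version achieves EJR degree at least $cq$ with at most $(s+\max\{\tau,e^{-ps}/g\})k$ seats.
\end{enumerate}
\end{proposition}
\begin{proof}
An integer exceeds $\ell q-z$ exactly when it exceeds $(\ell-c)q$, so we may read the thresholds in the latter form.

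\emph{Degree.} Step 4 and~\eqref{eq:char} give JR degree at least $cq$. In the EJR version, consider an $\ell$-cohesive group with $\ell\ge2$. If all its common candidates are selected, every member has $\ell$ winners. Otherwise Step 2 did not add one of these candidates, so at most $(\ell-c)q$ members have fewer than $\ell$ winners. In both cases at least $cq$ members have $\ell$ winners.

\emph{Seats used in Step 2.} When a candidate is added at level $\ell$, split a cost of $1$ equally among its supporters who had fewer than $\ell$ winners. Suppose that a voter's last payment is at level $\ell$. She pays at most $\ell$ times, since each payment gives her a new winner. Since the levels decrease, each of her payments is at most $1/((\ell-c)q)$. Her total is therefore at most $\ell/((\ell-c)q)\le\tau/q$. Let $U_0$ be the set of voters who are unrepresented when Step 3 starts. They pay nothing, so Step 2 uses at most $\tau(n-|U_0|)/q$ seats. In the JR version, $U_0=N$.

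\emph{Effect of Step 3.} Let $U_r$ be the set of unrepresented voters after round $r$, and let
\[
\Phi_r=\sum_{i\in U_r}(1-y_i/k)^{-r}.
\]
A random candidate, equal to $a$ with probability $x_a/k$, is approved by voter $i$ with probability at least $y_i/k$. The greedy choice removes at least as much weight as this candidate does in expectation. Hence
\[
\Phi_r\le\sum_{i\in U_{r-1}}(1-y_i/k)^{-r}(1-y_i/k)=\Phi_{r-1},
\]
and so $\Phi_T\le|U_0|$.

\emph{Seats used in Step 4.} Each added candidate represents a new set $S\subseteq U_T$ with $|S|>gq$, and these sets are disjoint. The candidate is popular, so $\sum_{i\in S}(1-y_i)\le(1-d)q$. The average of $y_i$ over $S$ is thus at least $1-(1-d)/g=p$. The function $y\mapsto(1-y/k)^{-T}$ is convex and nondecreasing on $[0,1]$, so $S$ contributes at least $gq(1-p/k)^{-T}$ to $\Phi_T$. Altogether,
\begin{equation}\label{eq:size}
|W|\le\tau\,\frac{n-|U_0|}q+T+\frac{|U_0|}q\cdot\frac{(1-p/k)^T}g.
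\end{equation}

Finally, write $sk=T_0+\phi$ with $T_0$ an integer and $0\le\phi<1$. Take $T=T_0+1$ with probability $\phi$, and $T=T_0$ otherwise. Then $\E T=sk$ and
\[
\E(1-p/k)^T=(1-p/k)^{T_0}(1-\phi p/k)\le e^{-ps}.
\]
Since $U_0$ does not depend on $T$ and $n/q=k$, averaging~\eqref{eq:size} proves both bounds.
\end{proof}

Minimizing the first bound over $s$ gives the result for \MDJR.

\begin{theorem}\label{thm:JR}
For $0<c\le d\le1$ with $c<1$, the factor $\beta^*(d,c)$ is $(d,c)$-sufficient for \MDJR.
\end{theorem}

\begin{theorem}\label{thm:EJR}
Let $0<c\le d\le1$ with $c<1$. If $d\le1-c(1-c)/2$, then $\beta^*(d,c)$ is $(d,c)$-sufficient for \MDEJR. Otherwise $\beta^*(d,c)+1-\ln2$ is. Both guarantees hold whenever the maximum JR degree is at least $dq$.
\end{theorem}
\begin{proof}
The maximum JR degree is at least the maximum EJR degree, so Proposition~\ref{prop:alg} applies. We have $\tau\le1/g$ and $\tau\le2$, and the condition on $d$ is equivalent to $p\tau\le1$. At the minimizer in~\eqref{eq:F}, we have $e^{-ps}/g=1/\max\{p,g\}$. If $p\tau\le1$, this is at least $\tau$, and the two bounds in Proposition~\ref{prop:alg} agree.

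Otherwise $w=p\tau\in(1,2]$ and $p>g$. Choose $s\ge0$ with $e^{-ps}/g=\tau$. Then
\[
s+\tau-F(p,g)=\frac{w-1-\ln w}p\le2\left(1-\frac{1+\ln w}w\right)\le1-\ln2,
\]
since the expression in parentheses increases for $w\ge1$.
\end{proof}

\begin{remark}\label{rem:div}
If $k$ does not divide $n$, put $q=\lceil n/k\rceil$. The analysis of the JR version is unchanged, as it uses only $n\le kq$. In the EJR version, use the threshold $(\ell-c)n/k$ in Step 2. The same proof gives the same number of seats and EJR degree at least $cn/k>cq-1$.
\end{remark}

\subsection{Matching Inapproximability Results}
\begin{theorem}\label{thm:hard}
Fix $0<c\le d\le1$ with $c<1$, and $0<\beta<\beta^*(d,c)$. It is NP-hard to distinguish the following cases:
\begin{itemize}
\item some set of $k$ candidates has EJR degree at least $dq$;
\item every set of at most $\beta k$ candidates has JR degree less than $cq$.
\end{itemize}
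Hence, unless $\mathrm P=\mathrm{NP}$, the factor $\beta$ is $(d,c)$-sufficient for neither \MDJR nor \MDEJR.
\end{theorem}

The last sentence follows because~\eqref{eq:char} can be checked in polynomial time. We reduce from the following problem.

\begin{definition}[Label cover]
An instance is a simple bipartite graph $(L,R,E)$ with all left degrees equal to $D_L$ and all right degrees equal to $D_R$, alphabets $\Sigma_L$ and $\Sigma_R$, and a map $\pi_{uv}:\Sigma_L\to\Sigma_R$ for each edge $uv$. A labeling assigns $\lambda_u\in\Sigma_L$ to each $u\in L$ and $\sigma_v\in\Sigma_R$ to each $v\in R$. It satisfies $uv$ if $\pi_{uv}(\lambda_u)=\sigma_v$.
\end{definition}

For each fixed $\gamma>0$, it is NP-hard to distinguish \emph{yes} instances, where some labeling satisfies all edges, from \emph{no} instances, where every labeling satisfies at most a $\gamma$ fraction. The degrees and the alphabet sizes can be taken to depend only on $\gamma$ (\cite{ALMSS,Raz}; see~\cite{Feige} for regularity). In a no instance $D_R\ge1/\gamma$, since each right vertex can always satisfy one of its edges. We write $\Gamma(\cdot)$ for neighborhoods.

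The construction has \emph{label candidates} and \emph{test candidates}, which play the roles of the columns and the rows in Example~\ref{eg:grid}. A satisfying labeling represents a $p$ fraction of the voters. The main difficulty is that every test must meet this set in nearly a $p$ fraction, although the reduction does not know the set. We therefore use all tests that do so for every locally consistent labeling. We then show that, in a no instance, every set of voters of sufficient constant density contains one of these tests.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Parameters.} In this proof, $g$ and $p$ denote slight perturbations of their earlier values. Choose a rational $g\in(1-c,1)$, and let $\theta=1-(1-d)/g>0$. If $d=1$, put $p=\theta=1$. Otherwise choose a rational $p\in(\theta,1)$, and put $\eta=(p-\theta)/2$. By continuity, these choices can be made so that $F(p,g)=\beta+2\xi$ for some $\xi>0$. Let $\nu_0=g\xi/2$, and choose $\gamma>0$ with
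\begin{equation}\label{eq:gamma}
(\beta+\xi+1)\sqrt\gamma\le\nu_0,\qquad\gamma\le\nu_0/2,\qquad\text{and, if }d<1,\quad4\gamma^{1/3}\le\eta\nu_0.
\end{equation}
Take a label cover instance for this $\gamma$. By taking disjoint copies, we may assume $|L|\ge\beta/\xi$.

\emph{Voters.} For each $v\in R$, create a block $B_v$ of $b$ voters. Each voter $i\in B_v$ has a type
\[
\omega_i:\Sigma_R\to\Gamma(v)\cup\{\bot\}.
\]
Choose the multiplicities of the types so that, for a uniform voter of $B_v$, the values $\omega_i(\sigma)$ are independent. Each equals $\bot$ with probability $1-p$, and equals each neighbor of $v$ with probability $p/D_R$. Let $q=bD_L/D_R$, so that $b|R|=q|L|$. We take $b$ to be a constant for which the multiplicities, $q$, and $gq$ are integers. If $d<1$, we also take it large enough that
\begin{equation}\label{eq:b}
|\Sigma_L|\,e^{-2\eta^2gq}<1.
\end{equation}
Add a block $B_0$ of $q$ voters, and fix $H\subseteq B_0$ with $|H|=(1-g)q$. Set $k=|L|+1$. Then $n=kq$.

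\emph{Candidates.} For $u\in L$ and $\lambda\in\Sigma_L$, define
\[
M_u=\bigcup_{v\in\Gamma(u)}B_v,\qquad
M_{u,\lambda}=\bigcup_{v\in\Gamma(u)}\{i\in B_v:\omega_i(\pi_{uv}(\lambda))\ne\bot\}.
\]
Note that $|M_u|=D_Rq$. A \emph{test at $u$} is a set $S\subseteq M_u$ with $|S|=gq$ such that $|S\cap M_{u,\lambda}|\ge\theta|S|$ for every $\lambda\in\Sigma_L$. There are three kinds of candidates.
\begin{itemize}
\item The candidate $a_0$ is approved by $B_0$.
\item For each $u$ and $\lambda$, the label candidate $(u,\lambda)$ is approved by the voters $i\in B_v$, $v\in\Gamma(u)$, with $\omega_i(\pi_{uv}(\lambda))=u$. It has $D_Lbp/D_R=pq$ supporters.
\item For each $u$ and each test $S$ at $u$, a test candidate is approved by the $q$ voters in $S\cup H$.
\end{itemize}
Since $|M_u|$ is constant, the construction takes polynomial time. No candidate has more than $q$ supporters. Hence the JR and EJR degrees coincide, and the cohesive groups are exactly the supports of the popular candidates.

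\emph{Yes instances.} Given a satisfying labeling, select $a_0$ and all $(u,\lambda_u)$. These are $k$ candidates. A voter $i\in B_v$ is represented exactly when $\omega_i(\sigma_v)\ne\bot$. Thus the represented part of $M_u$ is $M_{u,\lambda_u}$, and each test candidate has at least $(1-g)q+\theta gq=dq$ represented supporters. All of $B_0$ is represented. A label candidate is popular only if $p=1$, in which case every voter is represented. The degree is therefore at least $dq$.

\emph{No instances: many voters are unrepresented.} Let $|W|\le\beta k$. Suppose that $W$ contains $s|L|$ label candidates and $t|L|$ test candidates, so $s+t\le\beta+\xi$. Averages over vertices are uniform. By regularity, each endpoint of a uniform edge is uniform on its side.

Let $\Lambda_u=\{\lambda:(u,\lambda)\in W\}$, and let $f_v(\sigma)$ be the fraction of $u\in\Gamma(v)$ with $\sigma\in\pi_{uv}(\Lambda_u)$. Put $s_v=\sum_\sigma f_v(\sigma)$ and $\mu_v=\max_\sigma f_v(\sigma)$. Then $\E_vs_v\le\E_u|\Lambda_u|=s$.

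To bound $\mu_v$, label $v$ with a maximizer $\sigma_v$ of $f_v$, and label $u$ with a uniform element of $\Lambda_u$. Here and below, a vertex with an empty list gets an arbitrary label. An $\E_v\mu_v$ fraction of the edges have $\sigma_v\in\pi_{uv}(\Lambda_u)$. By Markov's inequality, at most an $s\sqrt\gamma$ fraction have $|\Lambda_u|>1/\sqrt\gamma$. Therefore $(\E_v\mu_v-s\sqrt\gamma)\sqrt\gamma\le\gamma$, that is,
\[
\E_v\mu_v\le(s+1)\sqrt\gamma.
\]

By independence, the fraction of $B_v$ that approves no selected label candidate is $P_v=\prod_\sigma(1-pf_v(\sigma))$. We claim that $P_v\ge e^{-ps_v}-\mu_v$. This is clear if $\mu_v=1$. Otherwise, use $1-x\ge e^{-x/(1-\mu_v)}$ for $0\le x\le\mu_v$, followed by the weighted AM--GM inequality:
\[
e^{-ps_v}\le P_v^{1-\mu_v}\le(1-\mu_v)P_v+\mu_v\le P_v+\mu_v.
\]

Let $U$ be the set of unrepresented voters outside $B_0$, and let $\nu=|U|/(q|L|)$. Each test candidate represents $gq$ voters outside $B_0$. Jensen's inequality, \eqref{eq:F}, and~\eqref{eq:gamma} give
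\begin{equation}\label{eq:nu}
\begin{aligned}
\nu&\ge e^{-ps}-(s+1)\sqrt\gamma-tg\\
&\ge g\bigl(F(p,g)-s-t\bigr)-\nu_0\ \ge\ g\xi-\nu_0\ =\ \nu_0.
\end{aligned}
\end{equation}

\emph{No instances: $U$ contains a test.} Let $\nu_u=|U\cap M_u|/|M_u|$, so $\E_u\nu_u=\nu$. Whenever $\nu_u\ge\nu_0/2$, we have
\begin{equation}\label{eq:large}
|U\cap M_u|=\nu_uD_Rq\ge\frac{\nu_0}{2\gamma}\,q\ge q.
\end{equation}
If $d=1$, every subset of $M_u$ of size $gq$ is a test, so~\eqref{eq:nu} and~\eqref{eq:large} give a test inside $U$.

Now let $d<1$. For $v\in R$ and $\sigma\in\Sigma_R$, define
\[
\Delta_v(\sigma)=\frac1b\sum_{i\in U\cap B_v}\bigl(p-\mathbf 1[\omega_i(\sigma)\ne\bot]\bigr).
\]
Under the uniform measure on $B_v$, the functions $i\mapsto p-\mathbf 1[\omega_i(\sigma)\ne\bot]$ are pairwise orthogonal and have norm at most $1$. Bessel's inequality, applied to the indicator of $U\cap B_v$, gives $\sum_\sigma\Delta_v(\sigma)^2\le1$. Hence the list $K_v=\{\sigma:\Delta_v(\sigma)>\gamma^{1/3}\}$ has at most $\gamma^{-2/3}$ elements. For each $u$, let $\lambda_u$ maximize
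\begin{equation}\label{eq:bias}
\frac{p|U\cap M_u|-|U\cap M_{u,\lambda}|}{|M_u|}=\E_{v\in\Gamma(u)}\Delta_v(\pi_{uv}(\lambda))
\end{equation}
over $\lambda$, and let $\delta_u$ be the larger of this maximum and $0$.

Label $u$ with $\lambda_u$, and label $v$ with a uniform element of $K_v$. An edge with $\pi_{uv}(\lambda_u)\in K_v$ is satisfied with probability at least $\gamma^{2/3}$, so at most a $\gamma^{1/3}$ fraction of the edges are of this kind. The value $\Delta_v(\pi_{uv}(\lambda_u))$ is at most $1$ on these edges, and at most $\gamma^{1/3}$ on the others. Thus $\E_u\delta_u\le2\gamma^{1/3}\le\eta\nu_0/2$.

By~\eqref{eq:nu}, some $u$ has $\nu_u-\delta_u/\eta\ge\nu_0/2$. For this $u$, inequality~\eqref{eq:large} holds and $\delta_u\le\eta\nu_u$. By~\eqref{eq:bias}, each $M_{u,\lambda}$ contains at least a $p-\eta=\theta+\eta$ fraction of $U\cap M_u$. Let $S$ be a uniform subset of $U\cap M_u$ of size $gq$. Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} gives
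\[
\Pr\bigl[|S\cap M_{u,\lambda}|<\theta|S|\bigr]\le e^{-2\eta^2gq}\qquad\text{for each }\lambda.
\]
By~\eqref{eq:b} and the union bound, some such $S$ is a test.

In both cases, we have found a cohesive group $S\cup H$ in which only members of $H$ can be represented. The JR degree of $W$ is at most $(1-g)q<cq$.
\end{proof}

\subsection{Optimal Guarantees for a Given Number of Seats}
Fix $\beta>1$. For $1/\beta\le p\le1$, let
\[
g_p=pe^{1-\beta p},\qquad c_p=1-g_p,\qquad d_p=1-g_p+pg_p.
\]
Then $0<c_p<d_p\le1$, and $\beta^*(d_p,c_p)=\beta$ by~\eqref{eq:F}. Define
\[
\rho(\beta)=\min_p\frac{c_p}{d_p},\qquad
\varepsilon(\beta)=\max_p\,(d_p-c_p)=\max_p\,p^2e^{1-\beta p}
=\begin{cases}e^{1-\beta}&\text{if }\beta\le2,\\4/(e\beta^2)&\text{if }\beta\ge2.\end{cases}
\]
For example, $\rho(2)\approx0.61$ and $\rho(4)\approx0.90$, where the elementary method gives $0.5$ and $0.75$.

\begin{theorem}\label{thm:ratio}
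With at most $\beta k$ seats, for fixed $\beta>1$, \MDJR admits a polynomial-time algorithm with approximation ratio $\rho(\beta)$ and additive error at most $\varepsilon(\beta)q$. Neither constant can be improved unless $\mathrm P=\mathrm{NP}$. For $\beta\ge4$, the same statements hold for \MDEJR.
\end{theorem}
\begin{proof}
Write $\rho=\rho(\beta)$ and $\varepsilon=\varepsilon(\beta)$. When $c$ increases, $g$ decreases and $p$ does not increase. Hence $\beta^*(d,c)$ is strictly increasing in $c$. It is also continuous, and tends to $1$ as $c\to0$. At the pair $(d_p,c_p)$ attaining $\rho$ or $\varepsilon$, an improved constant would make $\beta$ sufficient for some target $c\in(c_p,d_p)$. Theorem~\ref{thm:hard} rules this out for both problems.

For the algorithm, try all $z\in[q]$ and use the largest one whose output has at most $\beta k$ members. Let $dq$ be the maximum JR degree, and let $c$ be either $\rho d$ or $d-\varepsilon$. We may assume $c>0$. Suppose that $\beta^*(d,c)>\beta$. Then $\beta^*(d,c_0)=\beta$ for some $c_0\in(0,c)$; let $p$ and $g$ be the parameters of $(d,c_0)$. If $p\ge g$, then $(d,c_0)=(d_p,c_p)$. If $p<g$, then $g=1/\beta$, so $c_0=c_{1/\beta}$ and $d<d_{1/\beta}$. In both cases $c_0\ge\rho d$ and $c_0\ge d-\varepsilon$, a contradiction. Thus $\beta^*(d,c)\le\beta$, and Proposition~\ref{prop:alg} gives the result for \MDJR.

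For \MDEJR, let $\beta\ge4$, and let $p$ and $g$ be the parameters of $(d,c)$. If $p\le1/2$, then $p\tau\le1$, and the EJR version needs at most $\beta^*(d,c)k$ seats as in Theorem~\ref{thm:EJR}. For $p>1/2$, take $s=\beta-2\ge2$. The relations $c=\rho d$ and $c=d-\varepsilon$ are respectively equivalent to
\[
\frac1g=1+\frac{\rho}{1-\rho}\,p\qquad\text{and}\qquad\frac1g=\frac p\varepsilon.
\]
Under either relation, $e^{-ps}/g$ is nonincreasing in $p$ for $p\ge1/2\ge1/s$. At $p=1/2$, the relation gives $g\in(0,1)$, and the previous paragraph, applied to the pair $(1-g/2,1-g)$, gives $F(1/2,g)\le\beta$. By~\eqref{eq:F}, this implies $e^{-s/2}/g\le2$. Hence $e^{-ps}/g\le2$ for all $p\ge1/2$, and Proposition~\ref{prop:alg} bounds the number of seats by $(s+2)k=\beta k$.
\end{proof}

\section{Inapproximability of the Fraction Version}\label{sec:fraction}
Say that $W$ has \emph{fractional EJR degree} at least $c$ if, for each $\ell\in[k]$, at least a $c$ fraction of each $\ell$-cohesive group approves $\ell$ or more winners. Degree $1$ is individual representation~\cite{BIMP}. For $c<1$, degree $c$ can always be reached in polynomial time with at most $k/(1-c)$ seats. Indeed, run Step 2 for $\ell=k,\dots,1$ with the threshold $(1-c)\ell q$. In the charging argument, each voter then pays at most $1/((1-c)q)$.

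For the number version, a perfect committee of size $k$ lowers this factor to at most $2-\ln2+\ln\frac1{1-c}$. For the fraction version, the obstacle is that a rule cannot tell how many winners a group deserves.

\begin{definition}[$\eta$-gap biclique]
Given a bipartite graph with $h$ vertices on each side and a positive integer $b\le h$, distinguish \emph{yes} graphs, which contain $K_{b,b}$, from \emph{no} graphs, which have no biclique with at least $\eta b$ vertices on each side.
\end{definition}

We assume that this problem has no polynomial-size circuits for any fixed $\eta\in(0,1)$. By Khot's reduction~\cite{Khot}, the assumption holds unless, for every $\epsilon>0$, SAT on inputs of length $x$ has circuits of size $2^{O(x^\epsilon)}$.

\begin{theorem}\label{thm:fraction}
Fix $c\in(0,1)$ and $1\le\beta<1/(1-c)$. Under the assumption above, no polynomial-time algorithm finds at most $\beta k$ candidates with fractional EJR degree at least $c$ on every instance where $k$ candidates can achieve fractional EJR degree $1$.
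\end{theorem}
\begin{proof}
Suppose that such an algorithm exists. Choose rationals $g\in(1-c,1)$ and $\eta>0$ with $\beta(g+2\eta)<1$, and a positive integer $q$ such that $gq$ is an integer. We build circuits for $\eta$-gap biclique. Fix $h$ and $b$. We may assume $gb\ge1$, since bounded $b$ is handled by enumeration. Let $t=\lceil2h^2/\eta\rceil$.

\emph{Construction.} Take graphs $G_1,\dots,G_t$, of which at most one is a yes graph and the rest are no graphs. Identify their left sides with one set $X$. Their disjoint right sides $Y_1,\dots,Y_t$ form the candidate set. For each $x\in X$, create $(1-g)q$ \emph{vertex voters}, who approve the neighbors of $x$ in all the graphs. For each $j$, create a group $P_j$ of $gbq$ voters who approve exactly $Y_j$. Set
\[
k=\lfloor(g+\eta)bt\rfloor+2h^2\le(g+2\eta)bt,
\]
so that $\beta k<bt$. There are at most $(h+gbt)q\le kq$ voters so far. Add voters with empty ballots until $n=kq$.

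\emph{A perfect committee exists.} Select $\lfloor(g+\eta)b\rfloor$ candidates from $Y_j$ for each no graph, and all of $Y_j$ for the yes graph if there is one. For each $x\in X$, also select $h$ of its neighbors, or all of them if it has fewer. This uses at most $k$ seats.

Consider an $\ell$-cohesive group $V$. If $V$ meets some $P_j$, its common candidates lie in $Y_j$. Otherwise $|V|\le hq$. In both cases $\ell\le h$. Hence all vertex voters in $V$ have $\ell$ winners, as do the members of $P_j$ for a yes graph $G_j$. Suppose that $V$ meets $P_j$ for a no graph $G_j$. Then $V\setminus P_j$ consists of vertex voters. Either $\ell<\eta b$, or these voters come from fewer than $\eta b$ vertices, in which case $\ell q\le|V|\le(g+\eta)bq$. Thus $\ell\le\lfloor(g+\eta)b\rfloor$, and the members of $P_j$ have $\ell$ winners too.

\emph{The algorithm identifies a no graph.} Let $W$ be its output, and call position $j$ \emph{rejected} if $|W\cap Y_j|<b$. Since $|W|<bt$, some position is rejected. If $G_j$ is a yes graph, then $P_j$ and the voters of the $b$ left vertices of a $K_{b,b}$ form a $b$-cohesive group of size $bq$. Rejecting $j$ would leave at most a $1-g<c$ fraction of this group with $b$ winners. So a yes graph is never rejected.

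\emph{Circuits.} A \emph{context} consists of a position and a no graph for each of the other $t-1$ positions. Let $\mathcal N$ be a nonempty set of no graphs, and draw all $t$ graphs independently and uniformly from $\mathcal N$. Some fixed position is rejected with probability at least $1/t$. By averaging, some context rejects at least a $1/t$ fraction of the graphs in $\mathcal N$ when they are placed in its free position.

Start with all no graphs, choose such a context, remove the graphs it rejects, and repeat. There are at most $2^{h^2}$ graphs, so at most $th^2$ contexts suffice. Every no graph is rejected by one of them, and no yes graph is rejected by any. Hard-wiring these contexts gives polynomial-size circuits for $\eta$-gap biclique, contrary to the assumption.
\end{proof}

\section{Conclusion and Future Work}
Assuming $\mathrm P\ne\mathrm{NP}$, we have determined the seat factor that an efficient rule needs for \MDJR, for every constant promise $d$ and every constant target $c\le d$ with $0<c<1$. For \MDEJR, the exact factor remains open when $d>1-c(1-c)/2$. Our loss there comes from Step 2, which does not benefit from the winners selected after it. It would also be interesting to prove Theorem~\ref{thm:fraction} from $\mathrm P\ne\mathrm{NP}$ alone. Finally, our main reduction has constant $q$ and large $k$, so it leaves open whether algorithms running in time $f(k)\cdot\mathrm{poly}(m,n)$ can use fewer seats.

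\end{document}
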